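# A Sharp Sample Size Threshold for Breaking the Curse of Horizon in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many trajectories are needed before the Markov property removes the curse of horizon in off-policy evaluation (OPE). Suppose that the behavior policy visits each relevant state with probability at least $1/K$, that the transitions satisfy pushforward coverage, and that the two policies differ by a Kullback–Leibler divergence $\kappa$ per step. When the behavior policy and its state distributions are known, the critical number of trajectories is $(e^\kappa-1)K$. Above it, a marginalized importance sampling (MIS) estimator has an error bound polynomial in the horizon. Below it, no estimator improves on a constant guess in the worst case. For nearby policies, evaluation is therefore possible when most states are never observed. We also identify the optimal convergence exponent in terms of Rényi divergences. The usual MIS estimator, which estimates the state distributions, has its own sharp threshold, which is strictly larger but less than twice as large.

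## 1 Introduction

OPE uses trajectories logged under a behavior policy to estimate the value of a target policy. Importance sampling (IS; Precup et al., 2000) does so without bias, but Chatterjee and Diaconis (2018) showed that its required sample size is roughly the exponential of the Kullback–Leibler (KL) divergence. With divergence $\kappa$ at each of $H$ steps, this is $e^{H\kappa}$. MIS uses the Markov property to avoid this cost (Liu et al., 2018; Xie et al., 2019).

Zhou et al. (2025) compared these estimators by their asymptotic variances. They explained why an estimated behavior policy can outperform the true one, and showed that conditioning on history helps IS but hurts MIS. Their comparison fixes the Markov decision process (MDP) while the number $n$ of trajectories grows, and their remainder bounds are exponential in the horizon. Two questions remain. At what sample size does the curse of horizon disappear? And are estimated ratios still preferable at that sample size?

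We answer both questions for MDPs with minimum state probability $1/K$ and pushforward coverage; see Table 1.

- **The threshold is $n=(e^\kappa-1)K$.** An MIS estimator that uses the true state distributions succeeds above it. Below it, every estimator fails, for every pair of action distributions with divergence $\kappa$ (Theorem 4).
- **The optimal exponent is explicit.** With coverage constant $C$, the error is of order $(C/n)^{1-1/\alpha}$, where $\alpha\le2$ is the largest order at which the Rényi divergence is at most $\log(1+n/K)$. No better exponent holds uniformly in $C$ (Theorems 1 and 4).
- **Estimation has a cost at the threshold.** The usual MIS estimator succeeds if $\mathbb E\log(1+\mathrm{Poisson}(n/K))>\kappa$. If the inequality is reversed, it collapses to zero on uniformly visited state spaces, although it is exactly unbiased (Corollary 2 and Theorem 3).

The lower bound with the exact constant uses a coverage constant polynomial in $K$. When $C=2$, we determine the threshold up to a universal factor (Theorem 5).

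*Table 1. Critical value of $\lambda=n/K$ for long horizons.*

| Behavior policy | Behavior state distribution | Critical $\lambda$ |
|---|---|---|
| Estimated by counts | Estimated by counts | None is large enough |
| True | Estimated by counts | Root of $\mathbb E\log(1+\mathrm{Poisson}(\lambda))=\kappa$ |
| True | True | $e^\kappa-1$, optimal over all estimators |

## 2 Literature review on OPE

Four lines of work are relevant.

- **MIS in tabular MDPs.** Xie et al. (2019) introduced the estimator that we call $\widehat v_{\rm MIS}$, and their work is the closest to ours. Their guarantee does not need pushforward coverage, but requires $n>16K\log n$ and a second condition that grows linearly in $H$. Yin and Wang (2020) also estimate the behavior policy and obtain efficiency, provided every state-action pair is visited many times. Neither result covers $n=O(K)$.
- **Asymptotic comparisons.** Jiang and Li (2016) and Kallus and Uehara (2020) derived efficiency bounds. Liu et al. (2020) compared the variances of IS and MIS, and Hanna et al. (2021) studied estimated behavior policies. Cheikhi and Russo (2023) related the advantage of temporal difference learning to the crossing of trajectories.
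- **Function approximation.** Large state spaces are usually handled through a model of the value function or the MIS ratio; see van der Laan and Kallus (2026) for a recent example. We use no such model.
- **Lower bounds.** Ma et al. (2022) showed that knowing the behavior policy helps in bandits at finite sample sizes. Foster et al. (2022) and Jia et al. (2024) proved hardness results by hiding random subsets of states, a device that we also use. Jajoo (2026) proved exponential hardness under partial observability.

Our moment arguments follow the theory of multiplicative cascades and branching random walks (Kahane and Peyrière, 1976; Biggins, 1977). The condition on $\mathbb E\log(1+\mathrm{Poisson}(\lambda))$ is the analogue of their non-degeneracy criterion. Our lower bounds use the principle that information about hidden labels must travel along an observed path (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

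## 3 Building intuition: from trajectories to stitched paths

### 3.1 A counting heuristic

Suppose that $K$ states are equally likely at each time, and let $\lambda=n/K$. At each step, a logged trajectory shares its state with about $\lambda$ others. By the Markov property, any of them is a valid continuation. Over $H$ steps, the data thus contain about $n(1+\lambda)^H$ stitched paths.

A fraction of about $e^{-H\kappa}$ of these paths is typical of the target policy. This suggests comparing $\log(1+\lambda)$ with $\kappa$. The paths overlap heavily, so this count is only a guide, and the proofs do not rely on it.

### 3.2 OPE in MDPs

**Markov decision processes.** States and actions are finite. Time runs over $t=0,\dots,T$, and $H=T+1$. The transition kernels $P_t$, the rewards and the known Markov policies $\pi_b,\pi_e$ may depend on $t$. We observe $n$ independent trajectories $(S_t^i,A_t^i,R_t^i)_{t\le T}$ from $\pi_b$ and estimate $v=\mathbb E_{\pi_e}\sum_tR_t$.

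Write $\rho_t=\pi_e(A_t|S_t)/\pi_b(A_t|S_t)$. Let $d_t$ be the law of $S_t$ under $\pi_b$, and let $N_t(s)$ be the number of logged trajectories with $S_t^i=s$. A state is *reachable* at time $t$ if it has positive probability under $\pi_e$.

For $\alpha>1$, define the largest per-step Rényi divergence
$$\kappa_\alpha=\max_{t,s}\frac1{\alpha-1}\log\mathbb E_{\pi_b}[\rho_t^\alpha\mid S_t=s].$$
Let $\kappa_1$ be the largest per-step KL divergence of $\pi_e$ from $\pi_b$.

**Two MIS estimators.** Given denominators $D_t(s)$, set $\widehat w_0=1$ and
$$\widehat w_{t+1}(s)=\frac1{D_{t+1}(s)}\sum_{i:\,S_{t+1}^i=s}\widehat w_t(S_t^i)\rho_t^i,\qquad
\widehat v=\frac1n\sum_{t,i}\widehat w_t(S_t^i)\rho_t^iR_t^i .$$

1. The choice $D_t(s)=N_t(s)$ gives the estimator $\widehat v_{\rm MIS}$ of Xie et al. (2019).
2. The choice $D_t(s)=1+nd_t(s)$ gives an estimator $\widehat v^\dagger$ that uses the true state distribution. The added $1$ accounts for the arriving trajectory itself.

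Both take $O(nH)$ arithmetic operations.

## 4 Locating the threshold in MDPs

**Assumption 1 (Bounded return).** We have $\pi_e\ll\pi_b$, $R_t\ge0$ and $\sum_tR_t\le1$ almost surely.

**Assumption 2 (Minimum state probability).** Every state reachable at time $t$ has $d_t(s)\ge1/K$.

**Assumption 3 (Pushforward coverage).** $P_t(s'|s,a)\le Cd_{t+1}(s')$ for all $t<T$ and all $s,a,s'$.

Assumption 1 covers bounded and discounted rewards after shifting and rescaling. Assumption 2 is that of Xie et al. (2019), and it allows at most $K$ reachable states at each time. Assumption 3 is the coverage condition of Xie and Jiang (2021). We let $C$ be almost as large as $n$.

For asymptotic statements we use the **long-horizon regime**, in which $K\to\infty$ and
$$n=\lceil\lambda K\rceil,\qquad H/\log K\to\infty,\qquad H=K^{o(1)},\qquad C\le K^{1-\varepsilon},\qquad\rho_t\le\bar\rho,$$
with $\lambda,\varepsilon,\bar\rho>0$ fixed.

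Let $\xi_\lambda$ be Poisson with mean $\lambda$, and define
$$\psi(\lambda)=\mathbb E\log(1+\xi_\lambda),\qquad
h_\alpha(\lambda)=-\frac1{\alpha-1}\log\mathbb E(1+\xi_\lambda)^{-(\alpha-1)}.$$

### 4.1 An error bound at every sample size

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\alpha\in(1,2]$. Put $h=\log(1+n/K)$ if $\widehat v=\widehat v^\dagger$, and $h=h_\alpha(n/K)$ if $\widehat v=\widehat v_{\rm MIS}$. For a universal constant $c_0$,*
$$\mathbb E|\min(\widehat v,1)-v|\le c_0H^{2/\alpha}\Big\{\frac Cn\,e^{\kappa_\alpha+T(\kappa_\alpha-h)_+}\Big\}^{1-1/\alpha}+c_0H\sqrt{\frac{C\log(2nKH)}n}.\tag{1}$$
*Moreover, $\widehat v_{\rm MIS}$ is unbiased under Assumption 1 alone.*

We draw three consequences.

1. Stitching lowers the horizon exponent from $\kappa_\alpha$ to $(\kappa_\alpha-h)_+$. Once $h\ge\kappa_\alpha$, the bound is polynomial in $H$.
2. We have $e^{h_2(\lambda)}=\lambda/(1-e^{-\lambda})\ge1+\lambda/2$. Hence the usual MIS estimator attains a root-$n$ rate, up to a logarithm, as soon as $n\ge2K(e^{\kappa_2}-1)$.
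3. The sample size can be polynomially smaller than the number of states. If $C=2$, $H\asymp K^{1/5}$ and $\kappa_2=K^{-1/10}$, then $O(K^{9/10})$ trajectories give consistency.

**Corollary 2.** *In the long-horizon regime, suppose Assumptions 1–3 hold and $\kappa_1\le\kappa$ for a fixed $\kappa$. The error in (1) is $K^{-\Omega(1)}$ for $\widehat v^\dagger$ if $\lambda>e^\kappa-1$, and for $\widehat v_{\rm MIS}$ if $\psi(\lambda)>\kappa$.*

### 4.2 Estimated state distributions

The stronger requirement for $\widehat v_{\rm MIS}$ is necessary.

**Theorem 3.** *In the long-horizon regime, suppose Assumptions 1–3 hold. Suppose also that every reachable state has $d_t(s)=1/K$ and per-step KL divergence at least $\kappa$, and that no reward is paid before time $T/2$. If $\psi(\lambda)<\kappa$, then $\widehat v_{\rm MIS}\to0$ in probability, whatever the value of $v$.*

By Jensen's inequality,
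$$\log(1+\lambda/2)\le h_2(\lambda)<\psi(\lambda)<\log(1+\lambda).$$
The ratio of the two thresholds therefore lies strictly between $1$ and $2$. It tends to $1/\log2$ as $\kappa\to0$, since $\psi'(0)=\log2$. Between the thresholds, the true state distribution gives a consistent estimator, while the estimated one loses the entire return.

### 4.3 Estimated behavior policies

Replacing $\pi_b$ by empirical action frequencies fails at every fixed $\lambda$. To see this, let $S_0$ be uniform on $K$ states and pay reward $1$ at time $0$. Let the target and behavior action distributions be $\pi$ and $\mu$. The estimate is then
$$\frac1n\sum_i\sum_a\pi(a)\mathbf 1\{(S_0^i,a)\text{ is observed}\}.$$
Its bias tends to $-\sum_a\pi(a)(1-\mu(a))e^{-\lambda\mu(a)}$, which is nonzero whenever $\pi\ne\mu$.

## 5 Extensions to arbitrary estimators

Fix distinct distributions $\pi,\mu$ on a finite action set, with $\mu>0$. Use them as the target and behavior policies at every state, and write $\kappa=\kappa_1$. Define
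$$\gamma(\lambda)=\max\{1-1/\alpha:\ 1\le\alpha\le2,\ \kappa_\alpha\le\log(1+\lambda)\},$$
with $\gamma(\lambda)=0$ if the set is empty.

Let $\mathcal R=\inf_{\widehat v}\sup\mathbb E|\widehat v-v|$, where the supremum is over MDPs satisfying Assumptions 1–3 with $C=K^{1-\varepsilon}$. The estimator is given $\pi$, $\mu$ and every $d_t$. The following is our main result.

**Theorem 4.** *In the long-horizon regime:*

*(a) For every $\varepsilon\in(0,1)$, we have $\mathcal R\le(C/n)^{\gamma(\lambda)-o(1)}$, and $\min(\widehat v^\dagger,1)$ achieves this bound.*

*(b) For every $\delta>0$ and every sufficiently small $\varepsilon>0$, we have $\mathcal R\ge(C/n)^{\gamma(\lambda)+\delta}$ for all large $K$.*

*(c) If $\lambda<e^\kappa-1$, then $\mathcal R\to1/2$ for every sufficiently small $\varepsilon>0$.*

There are thus three phases.

1. For $\lambda<e^\kappa-1$, no estimator improves on the constant guess $1/2$.
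2. For $e^\kappa-1<\lambda<e^{\kappa_2}-1$, the optimal exponent rises continuously from $0$ to $1/2$.
3. For $\lambda\ge e^{\kappa_2}-1$, the optimal exponent is $1/2$.

For a deterministic target policy, $\kappa_2=\kappa$ and the middle phase is absent.

The order of the threshold does not come from weak coverage, as the next result shows.

**Theorem 5.** *Let $K$ be even, $\kappa>0$ and $n\le K(e^\kappa-1)/12$. There is a family of two-action MDPs satisfying Assumptions 1–3, with $d_t\equiv1/K$, $C=2$ and $\kappa_1=\kappa_2=\kappa$, on which every estimator has worst-case error*
$$\mathbb E|\widehat v-v|\ge\frac12-K\Big(\frac{1+e^{-\kappa}}2\Big)^{\lfloor T/2\rfloor}.$$

This is within a factor of $24$ of the condition $n\ge2K(e^{\kappa_2}-1)$ for $\widehat v_{\rm MIS}$, even when $\kappa$ varies with $K$.

## 6 Discussion

The curse of horizon disappears when stitching creates paths faster than the change of policy makes them atypical. Near this point, known sampling probabilities outperform their empirical counterparts, in contrast with the large-sample comparison of Zhou et al. (2025). Exact knowledge of $d_t$ is not needed: approximating it within a factor $e^{\pm\delta}$ changes $\widehat v^\dagger$ by at most a factor $e^{\pm T\delta}$.

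Two constants remain open. When $d_t$ is unknown, the best threshold lies between $e^\kappa-1$ and $\psi^{-1}(\kappa)$. When $C$ is bounded, we have determined it only up to a universal factor, in the worst case over policy pairs. Our lower bounds also use time-dependent transitions, so they do not apply to time-homogeneous MDPs.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*

Biggins, J. D. (1977). Martingale convergence in the branching random walk. *J. Appl. Probab.*

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*

Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. *ICML*.

Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

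Hanna, J., Niekum, S. and Stone, P. (2021). Importance sampling in reinforcement learning with an estimated behavior policy. *Machine Learning*.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

Liu, Y., Bacon, P.-L. and Brunskill, E. (2020). Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML*.

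Ma, C., Zhu, B., Jiao, J. and Wainwright, M. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*

Precup, D., Sutton, R. and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.

van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Xie, T., Ma, Y. and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.

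Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.

Zhou, H., Hanna, J., Zhu, J., Yang, Y. and Shi, C. (2025). Demystifying the paradox of importance sampling with an estimated history-dependent behavior policy in off-policy evaluation. *ICML*.

## Appendix A. Proofs

We use two standard inequalities. First, martingale differences $X_j$ satisfy
$$\mathbb E\Big|\sum_jX_j\Big|^\alpha\le2\sum_j\mathbb E|X_j|^\alpha,\qquad1\le\alpha\le2\tag{2}$$
(von Bahr and Esseen, 1965).

Second, suppose two priors are supported on MDPs with values $v_0$ and $v_1$, and induce data distributions $\mathbb P_0$ and $\mathbb P_1$. By Le Cam's two-point argument, every estimator has worst-case mean absolute error at least
$$\tfrac12|v_1-v_0|\,\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}.\tag{3}$$

### A.1 Proof of Theorem 1

**Notation.** Put $\theta=\alpha-1$. Let $\mathcal F_t$ contain the data up to and including the states at time $t$. Given $\mathcal F_t$, the $n$ transitions $(A_t^i,R_t^i,S_{t+1}^i)$ are independent. Define
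$$W_t^i=\frac{\widehat w_t(S_t^i)}n,\qquad U_t^i=W_t^i\rho_t^i,\qquad Z_t=\sum_iW_t^i,\qquad M_t=\sum_i(W_t^i)^\alpha.$$
By induction, $U_t^i>0$ implies that $S_{t+1}^i$ is reachable.

For fixed $t<T$, write $N^i$ and $D^i$ for $N_{t+1}$ and $D_{t+1}$ evaluated at $S_{t+1}^i$. Let
$$O^i=\sum_{j\ne i}U_t^j\mathbf 1\{S_{t+1}^j=S_{t+1}^i\},$$
so that $W_{t+1}^i=(U_t^i+O^i)/D^i$.

Set $\eta=\{12C\log(2nKH)/n\}^{1/2}$. We may assume $H\eta\le1/4$, since otherwise (1) is trivial.

**Step 1: arrival rates concentrate.** Let $P_t^b(s'|s)$ be the state transition kernel under $\pi_b$. Let $G_t\in\mathcal F_t$ be the event that, for every $i$ and every reachable $s'$,
$$\Big|\sum_{j\ne i}P_t^b(s'|S_t^j)-nd_{t+1}(s')\Big|\le\eta\,nd_{t+1}(s').$$

The $n$ variables $P_t^b(s'|S_t^j)$ are independent, have mean $d_{t+1}(s')$, and lie in $[0,Cd_{t+1}(s')]$. By the multiplicative Chernoff bound, their sum has relative error above $\eta/2$ with probability at most $2e^{-\eta^2n/(12C)}$. Omitting one term adds relative error at most $C/n\le\eta/2$. A union bound shows that all $G_t$ hold with probability at least $1-1/n$. We take $G_T$ to be the sure event.

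**Step 2: one arrival.** Work on $G_t$. Let $\mathbb E'$ condition on $\mathcal F_t$ and on the transition of trajectory $i$, where $U_t^i>0$. Dropping the superscript $i$, we claim that
$$\Big|\mathbb E'\frac ND-1\Big|\le\eta,\qquad
\mathbb E'\frac{N^2}{D^2}\le2,\qquad
\mathbb E'\frac N{D^\alpha}\le\frac{e^{-\theta h}}{1-\eta},\qquad
\mathbb E'\frac{NO}{D^2}\le\frac{2CZ_t}n.\tag{4}$$

Let $s'=S_{t+1}^i$ and $x=nd_{t+1}(s')\ge n/K$. Then $N-1$ is a sum of independent Bernoulli variables with total mean $y\in[(1-\eta)x,(1+\eta)x]$. For $j\ne i$, Assumption 3 gives
$$\mathbb E'[U_t^j\mathbf 1\{S_{t+1}^j=s'\}]\le W_t^j\,Cx/n.\tag{5}$$
On $\{S_{t+1}^j=s'\}$ we have $N=2+Y_j$. Here $Y_j$ counts the arrivals at $s'$ other than $i$ and $j$, and is independent of the transition of $j$.

*Case $D=1+x$.* The first three claims follow from $\mathbb E'N=1+y$ and $\mathbb E'N^2\le(1+y)^2+y$. The fourth follows from (5), $\mathbb E'(2+Y_j)\le2D$ and $x\le D$.

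*Case $D=N$.* The first two claims are immediate. A Bernoulli variable is dominated in convex order by a Poisson variable with the same mean, and this order is preserved by independent sums. Hence
$$\mathbb E'N^{-\theta}\le f(y),\qquad f(y):=\mathbb E(1+\xi_y)^{-\theta}.$$
The function $f$ is decreasing, while $yf(y)=\mathbb E[\xi_y^{1-\theta};\xi_y\ge1]$ is increasing. Thus $f(y)\le f(n/K)/(1-\eta)$, which is the third claim.

The same comparison gives $\mathbb E'(2+Y_j)^{-1}\le\mathbb E'N^{-1}\le1/y$. Together with (5), this proves the fourth claim.

**Step 3: moments of the weights.** Grouping trajectories by their next state and using $(a+b)^\theta\le a^\theta+b^\theta$,
$$M_{t+1}=\sum_iU_t^i\frac{N^i(U_t^i+O^i)^\theta}{(D^i)^\alpha}
\le\sum_i(U_t^i)^\alpha\frac{N^i}{(D^i)^\alpha}+\sum_iU_t^i\frac{N^i}{D^i}\Big(\frac{O^i}{D^i}\Big)^\theta.$$
On $G_t\cap\{Z_t\le2\}$, Hölder's inequality and (4) give
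$$\mathbb E'\Big[\frac ND\Big(\frac OD\Big)^\theta\Big]\le\Big(\mathbb E'\frac ND\Big)^{1-\theta}\Big(\mathbb E'\frac{NO}{D^2}\Big)^\theta\le5(C/n)^\theta.$$
Also, $\mathbb E[(U_t^i)^\alpha|\mathcal F_t]\le e^{\theta\kappa_\alpha}(W_t^i)^\alpha$ and $\sum_i\mathbb E[U_t^i|\mathcal F_t]=Z_t$. On the same event, therefore,
$$\mathbb E[M_{t+1}|\mathcal F_t]\le\frac{e^{\theta(\kappa_\alpha-h)}}{1-\eta}M_t+10(C/n)^\theta.$$

Let $\tau$ be the first $t\le T$ at which $G_t$ fails or $Z_t>2$, and let $\tau=T+1$ if there is none. Since $M_0=n^{-\theta}$, $C\ge1$ and $(1-\eta)^{-T}\le4/3$, iteration gives
$$\mathbb E[M_t;\tau\ge t]\le14H\,e^{\theta T(\kappa_\alpha-h)_+}(C/n)^\theta,\qquad t\le T.\tag{6}$$

**Step 4: error decomposition.** Let $V_t\in[0,1]$ be the value function of $\pi_e$. Define
$$F_t=\sum_iU_t^i\Big\{R_t^i+\frac{N^i}{D^i}V_{t+1}(S_{t+1}^i)\Big\}
=\sum_iU_t^iR_t^i+\sum_iW_{t+1}^iV_{t+1}(S_{t+1}^i),$$
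where terms indexed by $T+1$ are zero. Telescoping gives
$$\widehat v=\frac1n\sum_iV_0(S_0^i)+\sum_{t=0}^T\Big\{F_t-\sum_iW_t^iV_t(S_t^i)\Big\}.\tag{7}$$
If $D=N$, the Bellman equation shows that each brace has conditional mean zero. This proves that $\widehat v_{\rm MIS}$ is unbiased. For either estimator, (4) bounds the absolute conditional mean of the brace by $2\eta$ on $\{t<\tau\}$.

It remains to bound
$$\Xi=\sum_{t<\tau}\{F_t-\mathbb E[F_t|\mathcal F_t]\}.$$
For each $j$, we can write $F_t=F_t^{-j}+\Delta_t^j$, where $F_t^{-j}$ does not depend on the time-$t$ transition of trajectory $j$, and
$$0\le\Delta_t^j\le U_t^j(1+N^j/D^j)+W_{t+1}^j.$$
Indeed, if $D=N$, take $\Delta_t^j$ to be the $j$th summand in the first expression for $F_t$. If $D=1+nd_{t+1}$, add $V_{t+1}(S_{t+1}^j)O^j/D^j$, which is the contribution of $j$ to the counts in the other summands.

Reveal the transitions one at a time. The $j$th increment of the Doob martingale of $F_t$ is then a difference of two conditional expectations of $\Delta_t^j$. Given $\mathcal F_t$, its $\alpha$th absolute moment is at most $2\mathbb E[(\Delta_t^j)^\alpha|\mathcal F_t]$. On $\{t<\tau\}$, (4) gives
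$$\sum_j\mathbb E[(\Delta_t^j)^\alpha|\mathcal F_t]\le12e^{\theta\kappa_\alpha}M_t+2\mathbb E[M_{t+1}|\mathcal F_t].$$
By (2) and (6), for a universal constant $c_1$,
$$\mathbb E|\Xi|\le(\mathbb E|\Xi|^\alpha)^{1/\alpha}\le\mathcal E:=c_1H^{2/\alpha}\Big\{\frac Cn\,e^{\kappa_\alpha+T(\kappa_\alpha-h)_+}\Big\}^{1-1/\alpha}.$$

**Step 5: removing the stopping time.** Apply Step 4 at times $t<T$, with all rewards replaced by $0$ and all value functions by $1$. This writes $Z_{\tau\wedge T}-1$ as a martingale with mean absolute value at most $\mathcal E$, plus a term bounded by $2H\eta\le1/2$. By Markov's inequality and Step 1,
$$\mathbb P(\tau\le T)\le2\mathcal E+1/n.$$
On this event the clipped estimator has error at most $1$. On its complement we use (7). Altogether,
$$\mathbb E|\min(\widehat v,1)-v|\le n^{-1/2}+3\mathcal E+2H\eta+1/n,$$
which proves (1). ∎

### A.2 Proofs of Corollary 2 and Theorem 3

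For $0\le x\le\bar\rho$ and $|u|\le1/2$, Taylor's theorem gives $x^{1+u}\le x+ux\log x+c_2u^2$, where $c_2$ depends only on $\bar\rho$. Hence
$$\mathbb E_{\pi_b}[\rho_t^{1+u}|S_t=s]\le1+u\,\mathrm{KL}\big(\pi_e(\cdot|s)\,\|\,\pi_b(\cdot|s)\big)+c_2u^2.\tag{8}$$

**Proof of Corollary 2.** By (8), $\kappa_\alpha\le\kappa+c_2(\alpha-1)$ for $\alpha\le3/2$. Also, $h_\alpha(\lambda)\to\psi(\lambda)$ as $\alpha\downarrow1$. Under either hypothesis, some fixed $\alpha>1$ therefore satisfies $\kappa_\alpha\le h$. Apply (1). ∎

**Proof of Theorem 3.** Fix a small $u>0$, and put $\widetilde M_t=\sum_i(W_t^i)^{1-u}$. Subadditivity of $x^{1-u}$ gives
$$Z_t^{1-u}\le\widetilde M_t,\qquad\widetilde M_{t+1}\le\sum_i(U_t^i)^{1-u}(N^i)^u.$$

In the setting of Step 2, $N-1$ is now a sum of Bernoulli variables with parameters at most $C/K$ and total mean $\lambda+o(1)$. A Bernoulli and a Poisson variable with mean $p$ can be coupled with mean absolute difference at most $p^2$. Since $(1+x)^u$ is 1-Lipschitz on $[0,\infty)$, uniformly on $G_t$,
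$$\mathbb E'N^u\le\mathbb E(1+\xi_\lambda)^u+o(1)=1+u\psi(\lambda)+O(u^2)+o(1).$$

By (8), $\mathbb E[(\rho_t^i)^{1-u}|\mathcal F_t]\le1-u\kappa+c_2u^2$ whenever $W_t^i>0$. As $\psi(\lambda)<\kappa$, we can fix $u$ and $r<1$ such that, for large $K$,
$$\mathbb E[\widetilde M_{t+1}|\mathcal F_t]\le r\widetilde M_t\quad\text{on }G_t.$$

Let $t_0=\lceil T/2\rceil$. Since $T/\log K\to\infty$,
$$\mathbb E[\widetilde M_{t_0};G_0\cap\dots\cap G_{t_0-1}]\le n^ur^{t_0}\to0.$$
With Step 1, this shows that $Z_{t_0}\to0$ in probability. Finally, $\widehat v_{\rm MIS}\ge0$ and
$$\mathbb E[\widehat v_{\rm MIS}|\mathcal F_{t_0}]=\sum_iW_{t_0}^iV_{t_0}(S_{t_0}^i)\le Z_{t_0}.$$
The conditional Markov inequality completes the proof. ∎

### A.3 Proof of Theorem 4

Part (a) is trivial if $\gamma(\lambda)=0$. Otherwise it follows from (1) with the maximizing $\alpha$.

For the lower bounds, let $\mathcal A_+$ be the support of $\pi$, and put
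$$\ell(a)=\log\frac{\pi(a)}{\mu(a)},\qquad\Lambda(\alpha)=\log\sum_{a\in\mathcal A_+}\mu(a)e^{\alpha\ell(a)}=(\alpha-1)\kappa_\alpha.$$
Let $m=K^\varepsilon$, so that $C=K/m$ and $n/C\asymp m$.

**Lemma 6.** *Fix $\alpha\ge1$, $g>1+\lambda$, $\delta'>0$ and $z_0$ such that $\Gamma:=\alpha z_0-\Lambda(\alpha)-\log g>0$. Let $L=\lceil(1+\delta')\log m/\Gamma\rceil$. For all sufficiently small $\varepsilon$,*
$$\mathcal R\ge\big(\tfrac12-o(1)\big)p_L,\qquad p_L:=\pi^{\otimes L}\Big(\sum_{l=1}^L\ell(a_l)\ge z_0L\Big).$$

**Proof.** We funnel the target policy into a rarely logged state, and then carry a hidden bit through $L$ expanding layers.

For a vector $\nu$ of counts of actions in $\mathcal A_+$, write $z(\nu)=\sum_a\nu_a\ell(a)$. Only polylogarithmically many count vectors occur below. We will fix a large integer $b$, independent of $\varepsilon$. We then take $\varepsilon$ so small that, for large $K$,
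$$mg^L\le K^{1/20},\qquad b^L\le K^{1/4}.$$

**Step 1: the construction.** The initial distribution puts mass $1/\log K$ on a *reservoir*, the same mass on an absorbing *sink*, and the rest on the zero count vector. No other state leads to the reservoir. Regardless of the action, the reservoir sends the masses specified below to other states and keeps the remainder.

*The funnel.* Let $T_0=\lceil2\log K/\kappa\rceil$. Up to time $T_0$, the remaining states are count vectors. An action in $\mathcal A_+$ updates the count, and any other action leads to the sink. The reservoir sends mass $m/K$ to every count vector at each of the times $1,\dots,T_0$.

At time $T_0$, vectors with $z(\nu)\ge\kappa T_0/2$ move to a *source* $\sigma_0$, and the others move to the sink. By the law of large numbers, the target policy reaches $\sigma_0$ with probability $1-o(1)$.

Under $\mu$, the process $e^{z}$, set to zero at the sink, is a martingale. So the zero vector leads to $\sigma_0$ with probability at most $e^{-\kappa T_0/2}\le1/K$. Including the mass from the reservoir, the behavior probability $q$ of $\sigma_0$ satisfies
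$$m/K\le q\le m^{1+o(1)}/K.$$
At the same time step, the reservoir sends mass $q$ to a second source $\sigma_1$.

*The layers.* For each level $l=0,\dots,L$ and each count vector $\nu$ of $l$ actions, create a *group* of $k_l=2\lceil\sqrt K\rceil b^l$ states. Write $l(x)$ and $z(x)$ for the level and the value $z(\nu)$ of a group state $x$.

Independently in each group, label a uniformly random half of the states $1$ and the rest $0$. The labels are hidden. Under hypothesis $\omega\in\{0,1\}$, the dynamics are as follows.

- Source $\sigma_e$ moves to a uniform level-0 state with label $e\oplus\omega$.
- At level $l<L$, an action in $\mathcal A_+$ updates the count and moves to a uniform state with the same label in the resulting group. Other actions lead to the sink.
- A level-$L$ state is *paying* if $z(x)\ge z_0L$. A paying state gives its label as the reward. All level-$L$ states then move to the sink, and all other rewards are zero.

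The reservoir tops up the behavior probability of every group state to exactly $1/K$. This is possible because the other inflow per state is $2q/k_0\le1/K$ at level $0$, and at most $1/(bK)$ at later levels. These inflows are constant within each group, so the top-ups depend on neither the labels nor $\omega$. In total the reservoir releases mass at most $K^{-1/4+o(1)}$, which is less than half its initial mass.

The construction takes $O(\log K)$ steps, so it fits within the horizon. All members of the family have the same $d_t$ and satisfy Assumptions 1 and 2. Assumption 3 holds because $P_t(s'|s,a)/d_{t+1}(s')$ is at most

- $K/m$ for moves into the funnel or the sources;
- $2\log K$ for moves from the reservoir or into the sink;
- $\sqrt K$ for the remaining moves into groups.

The reward due to mass sent directly from the reservoir to the groups depends on neither the labels nor $\omega$. Hence the value depends only on $\omega$, and
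$$v_1-v_0=\{\mathbb P_{\pi_e}(\text{visit }\sigma_0)-q\}\,p_L=(1-o(1))p_L.$$

**Step 2: the cluster of the sources is small.** Call two logged trajectories adjacent if they share a group state. Let $B$ be the set of group states visited by trajectories that are connected to one visiting a source. Fix the labels and $\omega$.

Let $\phi$ be either of the functions
$$\phi_1(x)=e^{\alpha z(x)}\big(ge^{\Lambda(\alpha)}\big)^{-l(x)},\qquad\phi_2(x)=g^{-l(x)},$$
extended by zero outside the groups. A forward step under $\mu$ multiplies $\phi$ by at most $1/g$ in expectation.

Given a visit to a group state, the preceding state is a group state with probability at most $1/b$. Such a backward step multiplies $\phi$ by at most a constant $\beta$, which depends only on $\pi,\mu,\alpha,g$.

For group states, define $J(x,y)=n\mathbb P(\text{a trajectory visits }x\text{ and }y)\mathbf 1\{x\ne y\}$. The state chain is Markov in both time directions, and $x$ has probability $1/K$. Therefore
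$$\sum_yJ(x,y)\phi(y)\le\frac nK\Big\{\sum_{j\ge1}g^{-j}+\sum_{j\ge1}(\beta/b)^j\Big\}\phi(x).$$
Since $\lambda/(g-1)<1$, we can fix $b$ so that, for large $K$, the right side is at most $\zeta\phi(x)$ with a constant $\zeta<1$.

Suppose $x\in B$, and take a shortest chain of adjacent trajectories from a source to $x$. It gives distinct trajectories $i_1,\dots,i_r$ and group states $x_1,\dots,x_r=x$. Trajectory $i_1$ visits a source and $x_1$. For $j\ge2$, trajectory $i_j$ visits the distinct states $x_{j-1}$ and $x_j$. Independence and a union bound give
$$\mathbb E\sum_{x\in B}\phi(x)\le2nq\cdot\frac g{g-1}\sum_{r\ge1}\zeta^{r-1}=m^{1+o(1)}.$$

On paying states, $\phi_1\ge e^{L\Gamma}\ge m^{1+\delta'}$. On all group states, $\phi_2\ge g^{-L}$. By Markov's inequality, with probability $1-o(1)$,
$$B\text{ contains no paying state},\qquad|B|\le K^{1/16}.\tag{9}$$

**Step 3: the hypotheses are indistinguishable.** In addition to the data, reveal the labels of all visited group states outside $B$. Let $\mathbb P_\omega$ be the law of this observation, averaged over the labels.

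Whenever the likelihood is nonzero, its value depends on neither the labels nor $\omega$. Thus $\mathbb P_\omega$ is proportional to the number of balanced labelings consistent with the observation, with a factor common to both hypotheses.

Consider an observation drawn under $\omega=0$ that satisfies (9). The sources determine the labels on $B$, and changing $\omega$ flips all of them. This contradicts no observed reward, and no logged transition joins $B$ to another group state. Unvisited states are constrained only by balance. Consequently,
$$\frac{\mathbb P_1}{\mathbb P_0}=\prod_G\binom{u_G}{j_G'}\Big/\binom{u_G}{j_G},\qquad|j'_G-j_G|\le|B\cap G|.\tag{10}$$
Here $u_G$ counts the unvisited states in group $G$, and $j_G$ counts those among them whose true label is $1$.

Given the labels, $j_G$ and $u_G-j_G$ have the same mean
$$a_G=\tfrac12|G|(1-1/K)^n=\Omega(\sqrt K).$$
The non-visit indicators within a group are negatively correlated, so both variances are at most $a_G$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ both counts lie within $a_G(1\pm K^{-1/8})$ for every group.

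On this event and (9), each unit step from $j_G$ toward $j'_G$ multiplies the binomial coefficient by $1+O(K^{-1/8})$. There are at most $K^{1/16}$ steps in total, so the ratio (10) is $1+o(1)$. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)=\mathbb E_0(1-\mathbb P_1/\mathbb P_0)_+\to0.$$
The lemma follows from (3). ∎

**Proof of (c).** Take $\alpha=1$ and $\log(1+\lambda)<\log g<z_0<\kappa$. Then $\Gamma>0$, and $p_L\to1$ by the law of large numbers. Lemma 6 gives $\mathcal R\ge1/2-o(1)$. The constant estimator $1/2$ gives $\mathcal R\le1/2$.

**Proof of (b).** If $\log(1+\lambda)<\kappa$, use (c).

Suppose $\kappa<\log(1+\lambda)<\kappa_2$. Then $\ell$ is nonconstant, so $\Lambda$ is strictly convex. Let $\alpha\in(1,2)$ be the unique solution of $\kappa_\alpha=\log(1+\lambda)$, and put $z_0=\Lambda'(\alpha)$. Since $\Lambda(1)=0$, strict convexity gives $z_0>\kappa_\alpha$.

Under $\pi$, the log moment generating function of $\ell$ is $u\mapsto\Lambda(1+u)$. Cramér's theorem gives
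$$\log p_L=-L(\alpha-1)(z_0-\kappa_\alpha)+o(L).$$
As $g\downarrow1+\lambda$, we have $\Gamma\to\alpha(z_0-\kappa_\alpha)>0$. Taking $g$ close to $1+\lambda$ and $\delta'$ small therefore gives $p_L\ge m^{-(1-1/\alpha)-\delta/2}$ for large $K$. Apply Lemma 6.

The case $\log(1+\lambda)=\kappa<\kappa_2$ follows by increasing $\lambda$ slightly, because $\mathcal R$ is nonincreasing in $n$.

Finally, suppose $\log(1+\lambda)\ge\kappa_2$. Keep only the funnel, and pay at $\sigma_0$ a Bernoulli reward with mean $\frac12\pm\frac18(nq)^{-1/2}$. For large $K$, the KL divergence between the two data distributions is at most $1/4$. Pinsker's inequality and (3) give
$$\mathcal R=\Omega\big((nq)^{-1/2}\big)\ge m^{-1/2-o(1)}.\qquad∎$$

### A.4 Proof of Theorem 5

**The construction.** Let $p=e^{-\kappa}$. The target policy always takes action $1$. The behavior policy takes it with probability $p$ and otherwise takes action $0$. Then $\kappa_1=\kappa_2=\kappa$.

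Put $k=K/2$ and $t_0=\lfloor T/2\rfloor$. A state is a pair $(j,e)$ with index $j\le k$ and $e\in\{0,1\}$. Its label at time $t$ is $e\oplus\chi_{t,j}$. The bits $\chi_{t,j}$ are zero for $t\le t_0$, and are independent, uniform and hidden for $t>t_0$.

The initial state is uniform, and each new index is drawn uniformly and independently. Labels evolve as follows, with $a=\min\{1,(1-p)/p\}$.

- For $t<t_0$, action $1$ preserves label $0$ and changes label $1$ to $0$ with probability $a$. Action $0$ produces label $0$ with probability $\{1-p(1+a)\}/\{2(1-p)\}$.
- For $t\ge t_0$, action $1$ preserves the label, and action $0$ draws a uniform label.

Under hypothesis $\omega$, the only reward is $(\text{label})\oplus\omega$, paid at time $T$.

Under the behavior policy the label stays uniform, so $d_t\equiv1/K$. Every transition probability is at most $2/K$, so $C=2$. Under the target policy, the final label is $1$ with probability $(1-a)^{t_0}/2\le p^{t_0}/2$. Hence $v_1-v_0\ge1-p^{t_0}$.

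**Indistinguishability.** Form a graph on the vertices $(t,j)$ with $t_0\le t\le T$. Each logged transition with action $1$ contributes one undirected edge.

Suppose no path joins layer $t_0$ to layer $T$. Flip $\omega$, and flip $\chi$ at every vertex connected to layer $T$. This preserves the prior and the likelihood. Therefore $\mathrm{TV}(\mathbb P_0,\mathbb P_1)$ is at most the probability that such a path exists.

Split a simple path into maximal runs of edges from a single trajectory. Each run is monotone in time. The path is thus described by trajectories $i_1,\dots,i_r$ and nonzero time increments $u_1,\dots,u_r$ that sum to $T-t_0$.

Its edges are distinct, and so are the $2(r-1)$ trajectory-time pairs at its junctions. Actions and indices are independent, so each such description is realized with probability $p^{\sum_j|u_j|}k^{-(r-1)}$.

Let $g=2/(1+p)$. Then
$$\sum_{u\ne0}p^{|u|}g^u\le\frac{3p}{1-p}=\frac3{e^\kappa-1}.$$
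Multiply the probability of each description by $g^{\sum_ju_j-(T-t_0)}=1$ and sum. Since $n\le K(e^\kappa-1)/12$,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le kg^{-(T-t_0)}\sum_{r\ge1}\Big\{\frac{3n}{k(e^\kappa-1)}\Big\}^r\le kg^{-t_0}.$$
As $p\le1/g$, inequality (3) gives the lower bound $\frac12-Kg^{-t_0}$. ∎
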